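# Exact Recovery at the Syllable Level by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

SylCipher learns a speech recognizer from unpaired speech and text by fitting both through a shared code of bounded entropy. Its main theorem says that, under idealized assumptions, every optimum gives the true recognizer. The existing proof combines an analysis of K-means, an invertibility lemma for autoregressive models, an entropy inequality and an external identifiability theorem. We give a short proof that replaces the K-means analysis by counting, and replaces both the lemma and the external theorem by one observation: a failure of either would produce a permutation of the tokens that leaves the language unchanged. The proof needs only the absence of such permutations. This follows from the rank condition used in the original proof, and it is also necessary.

## 1 Introduction

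Unsupervised speech recognition (UASR) asks for a recognizer trained without a single transcribed utterance. With no pairs to check against, it is natural to ask why a low training loss should imply correct transcripts. Wang et al. (2026, Theorem A.1) answer this for SylCipher: at an optimum both encoders are invertible, and encoding speech and then decoding it as text makes no errors.

An optimum could fail by giving two tokens the same code, or by matching speech tokens to the wrong text tokens. The original proof treats these separately. For the first, it expands and marginalizes an autoregressive product. For the second, it invokes Theorem 1 of Wang et al. (2023). We observe that each failure directly exhibits a symmetry of the language.

This note contributes the following.

1. We give a **short proof of the recovery theorem**. It uses no autoregressive expansion, no identifiability theorem and no property of K-means. The zero-loss solution and the use of the entropy bound are retained from Wang et al. (2026).
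2. We find the **exact condition on the language** under which the theorem holds.
3. We **clarify the last hypothesis**. The original proof uses its spectral assumptions through a rank condition. We derive that condition for Markov chains on tokens, and show why it must be assumed for chains on longer blocks.

**Organization.** Section 2 credits earlier work and Section 3 fixes the model. Section 4 contains the whole proof. Section 5 and Appendix A examine the hypotheses and are not used in it.

## 2 Related work

**Guarantees for UASR.** Wang et al. (2023) study identifiability through the rank of the positional unigram matrix. Our Lemma 4.2(b) is their Vandermonde argument in polynomial form. The SylCipher theorem first appeared in Wang et al. (2025), and we follow the version in Wang et al. (2026). We know of no proof other than theirs. Yang et al. (2026) assume full column rank directly, derive error bounds for a different objective, and note that interchangeable labels cannot be told apart.

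**Symmetry in unpaired learning.** Distribution-preserving maps are a familiar obstacle to unsupervised translation (Shrestha and Fu, 2024). Mariooryad et al. (2022) discuss identifiability for substitution ciphers. Syrota et al. (2026, Proposition 3.1) show in a geometric setting that an alignment is identifiable exactly when the data have no nontrivial symmetry. We apply this known principle twice, to obtain invertibility as well as alignment.

## 3 Syllable-level recognition with a shared code

**Data.** An utterance $x\in\mathcal X^T$ is cut into $L$ segments, with padding treated as an ordinary symbol. The pooler $m$ averages the frames of each segment, and the tokenizer $c$ sends each average to a token in $\tilde{\mathcal X}$. A random utterance $X$ thus gives $\tilde X=c(m(X))\in\tilde{\mathcal X}^L$.

The true recognizer $y^*$ and the text $Y\in\mathcal Y^L$ satisfy $y^*(X)\sim Y$, where $\sim$ denotes equality in distribution. The vocabulary $\mathcal Y$ consists of the tokens that occur in $Y$ with positive probability. The original proof also relies on this when it takes $y^*$ to be invertible.

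**Models.** A map on sequences is *decomposable* if it applies one fixed map to each token, and we use the same letter for both maps. A decomposable encoder is thus a map $f$ from an alphabet to $\mathbb R^d$. It is *invertible* if it is injective. A post-net is a function $g$ of the code sequence such that $g\circ f$ is a probability distribution on token sequences.

As in the original proof, we admit post-nets of the form $p\circ f^{-1}$. Appendix A proves the theorem when only linear-softmax post-nets are admitted.

**Training.** A fair coin $S$ selects $Z=\tilde X$ or $Z=Y$, and $f_Z$ is the corresponding encoder. The training problem is

$$
\min\; D_{\mathrm{KL}}(p_{\tilde X}\,\|\,g_{\tilde X}\circ f_{\tilde X})+D_{\mathrm{KL}}(p_Y\,\|\,g_Y\circ f_Y)
\quad\text{subject to}\quad H(f_Z(Z))\le H(Y). \tag{1}
$$

**The language.** The *positional unigram matrix* $P$ has entries $P_{ia}=\Pr[\tilde X_i=a]$. The sixth hypothesis of the original theorem imports Assumptions 1–2 of Wang et al. (2023). Their role is to give $P$ full column rank (see Wang et al., 2026, Appendix B), and we take the hypothesis in that form. The following weaker property will suffice.

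**Definition 3.1 (rigidity).** A random token sequence $V$ is *rigid* if every token occurs in it with positive probability, and the identity is the only permutation $\sigma$ of its alphabet with $\sigma(V)\sim V$.

## 4 Theoretical guarantee via symmetry

**Theorem 4.1.** *Suppose that:*

1. *the frames are one-hot vectors and $|\mathcal X|=|\tilde{\mathcal X}|=|\mathcal Y|=n$;*
2. *a boundary follows frame $t$ exactly when $y^*(x_t)\ne y^*(x_{t+1})$;*
3. *$c$ is an optimal Euclidean K-means quantizer with $n$ clusters;*
4. *$y^*$ is decomposable, so a transcript lists the labels of the segments under a map $y^*:\mathcal X\to\mathcal Y$;*
5. *the encoders are decomposable;*
6. *$P$ has full column rank or, more generally, $\tilde X$ is rigid.*

*Then every minimizer $(f^*_{\tilde X},g^*_{\tilde X},f^*_Y,g^*_Y)$ of (1) has invertible encoders, and*

$$
q^*_{Y|X}(y\mid x):=\mathbb 1\big[(f_Y^*)^{-1}\circ f^*_{\tilde X}\circ c\circ m(x)=y\big]
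$$

*satisfies $D_{\mathrm{KL}}(p_Y\,\|\,\mathbb E_X[q^*_{Y|X}])=0$ and $y^*(x)=\arg\max_y q^*_{Y|X}(y\mid x)$ for every utterance $x$.*

Assumption 3 is listed to match the original statement and is not used. The next lemma, proved in Section 4.2, relates the conditions on the language.

**Lemma 4.2.**

*(a) If $P$ has full column rank, then $\tilde X$ is rigid.*

*(b) Let $\tilde X$ be a Markov chain of length $L\ge n$, with initial distribution $\pi$ and transition matrix $A$. If $n$ distinct eigenvalues of $A$ have right eigenvectors not orthogonal to $\pi$, then $P$ has full column rank.*

### 4.1 Proof of Theorem 4.1

Every text token occurs, so $y^*:\mathcal X\to\mathcal Y$ is onto, and hence bijective by Assumption 1. The frames of a segment share a label, so they are equal and pooling returns their common value. Every speech token occurs, so $c:\mathcal X\to\tilde{\mathcal X}$ is also onto, and hence bijective. The *key* $k:=y^*\circ c^{-1}$ is therefore a bijection $\tilde{\mathcal X}\to\mathcal Y$ with

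$$
y^*(x)=k(c(m(x)))\ \text{ for all }x,\qquad k(\tilde X)\sim Y. \tag{2}
$$

In particular, $Y$ is rigid too.

**(i) The encoders are invertible.** Take any injective $f:\mathcal Y\to\mathbb R^d$. Encode text by $f$ and speech by $f\circ k$, and use the post-net $p_Y\circ f^{-1}$ for both. By (2), the loss is zero and the code has entropy $H(Y)$. Every minimizer therefore has zero loss, so $p=g^*\circ f^*$ in each modality.

If $f^*(a)=f^*(b)$, swapping $a$ and $b$ changes no code sequence, and so preserves $p$. Rigidity gives $a=b$.

**(ii) They recover the key.** Let $C=f^*_Z(Z)$. By (i), (2) and the constraint,

$$
H(C\mid S)=\tfrac12H(\tilde X)+\tfrac12H(Y)=H(Y)\ge H(C).
$$

Conditioning strictly lowers entropy unless the variables are independent (Cover and Thomas, 2006, Theorem 2.6.5). Thus $C$ is independent of $S$, which means $f^*_{\tilde X}(\tilde X)\sim f^*_Y(Y)$.

Since all tokens occur, the encoders have the same image. So $h:=(f_Y^*)^{-1}\circ f^*_{\tilde X}$ is a bijection with $h(\tilde X)\sim Y\sim k(\tilde X)$. The permutation $k^{-1}\circ h$ preserves the distribution of $\tilde X$, and rigidity gives $h=k$.

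By (2), $q^*_{Y|X}(\cdot\mid x)$ is the point mass at $y^*(x)$. Its unique maximizer is $y^*(x)$, and its average over $X$ is $p_Y$. ∎

### 4.2 Proof of Lemma 4.2

(a) The columns of $P$ are nonzero, so every token occurs. If $\sigma(\tilde X)\sim\tilde X$, then columns $a$ and $\sigma(a)$ are equal, which forces $\sigma(a)=a$.

(b) Row $i$ of $P$ is $\pi^\top A^{i-1}$. A linear relation among the first $n$ rows reads $\pi^\top\varphi(A)=0$ for a polynomial $\varphi$ of degree below $n$. Multiplying by the given eigenvectors $u_j$ yields $\varphi(\lambda_j)\,\pi^\top u_j=0$. So $\varphi$ has $n$ distinct roots and is zero. ∎

## 5 Analysis of the assumptions

**Rigidity is necessary.** Keep only Assumptions 1–5. Placing the $n$ centroids on the $n$ frame vectors gives zero distortion, so an optimal $c$ is bijective. Hence (2) still holds and every speech token occurs.

Suppose $\sigma\ne\mathrm{id}$ and $\sigma(\tilde X)\sim\tilde X$. The construction in (i), with $k\circ\sigma$ in place of $k$, is then a minimizer that errs with positive probability. So the conclusion of Theorem 4.1 holds for all minimizers **if and only if** $\tilde X$ is rigid.

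**For block chains, the rank must be assumed.** We restate the spectral assumptions of Wang et al. (2023) as follows. Consecutive blocks of $N$ tokens form a Markov chain with a diagonalizable transition matrix. At least $n$ distinct nonzero eigenvalues have right eigenvectors not orthogonal to the initial distribution.

For $N=1$, Lemma 4.2(b) gives full rank as soon as $P$ has $n$ rows. For $N=2$, these conditions alone do not imply recovery. Over the alphabet $\{0,1,2\}$, start at block $12$ or $21$ with equal probability and move along

$$
12\to01\to20\quad\text{or}\quad21\to02\to10,
\qquad\text{each with matrix }
B=\begin{pmatrix}1/3&2/3&0\\0&1/2&1/2\\0&0&1\end{pmatrix}.
$$

Make the unused blocks $00,11,22$ absorbing. The transition matrix $B\oplus B\oplus I_3$ is diagonalizable, with eigenvalues $1/3$, $1/2$ and $1$. The eigenvectors $(1,0,0)$, $(4,1,0)$ and $(1,1,1)$ of $B$, extended by zeros, are not orthogonal to the initial distribution. Adjacent tokens always differ, so Assumptions 1–5 can be met with one frame per syllable.

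However, swapping $1$ and $2$ exchanges the two paths. The language is not rigid, and some minimizer errs. This is why we state Assumption 6 in terms of rank. Since rigidity is necessary, doing so omits no language for which the conclusion is true.

## 6 Conclusion

The SylCipher guarantee follows from two uses of one fact: a rigid language admits no relabeling that preserves its distribution. Exact fit turns a collision between codes into such a relabeling, and the entropy bound does the same for a wrong key.

## Limitations

The spectral assumptions in Section 5 are restated from memory. The counterexample concerns that restatement, and Theorem 4.1 does not depend on it.

Like the original proof, ours needs the model probability to be a function of the code sequence, as the notation $g\circ f$ says. Without this, position-dependent heads could fit the one-sentence language $0101\ldots$ from a constant encoder. We do not treat noisy boundaries, unequal vocabularies or finite samples.

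## A Theoretical guarantee for linear-softmax post-nets

The SylCipher architecture also requires $q=g\circ f$ to have the form

$$
q(z)=\prod_{i=1}^L\operatorname{softmax}\big(W_i\,f(z_{<i})+w_i\big)_{z_i}. \tag{3}
$$

The bias $w_i$ is the contribution of the masked positions in Wang et al. (2025, Eq. 5). The post-net $p\circ f^{-1}$, used both in the original proof and in (i), need not have this form, so zero loss may be out of reach. The theorem still holds in this class, even for approximate minimizers.

**Proposition A.1.** *Assume 1–5 and that $P$ has full column rank. Let $\Delta>0$ be the least Euclidean distance between two columns of $P$. Restrict (1) to models of the form (3). Every feasible point whose loss exceeds the infimum by less than $\Delta^2/2$ nats satisfies the conclusions of Theorem 4.1.*

*Proof.* Only step (i) needs replacing. Let $\ell$ be the infimum of the text loss with no entropy constraint. By (2), it is also the infimum for speech. Any text model, copied to speech through $k$, gives a feasible point because $H(f(Y))\le H(Y)$. So the infimum of (1) is $2\ell$, and at the given point each modality has loss below $\ell+\Delta^2/2$.

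Suppose $f(a)=f(b)$ with $a\ne b$ in one modality, and let $p_i$ be that modality's distribution at position $i$. Since $q=g\circ f$, after any prefix the tokens $a$ and $b$ have a common conditional probability $\theta\le\frac12$.

At each position $i$, add $t_i:=p_i(a)-p_i(b)$ to the bias of $a$ and subtract it from the bias of $b$. The softmax denominator is multiplied by

$$
1+2\theta(\cosh t_i-1)\le\cosh t_i\le e^{t_i^2/2},
$$

while the expected logit of the observed token rises by $t_i^2$. The loss therefore falls by at least $\frac12\sum_i t_i^2\ge\Delta^2/2$, to a value below $\ell$.

Now perturb $f$ slightly to make it injective. The distribution (3) is again a function of the code, and by continuity its loss is still below $\ell$. This contradicts the definition of $\ell$. Hence both encoders are injective, and step (ii) applies unchanged. ∎
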